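\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Le}{\mathcal{L}_{2e}}
\newcommand{\Uc}{\mathcal{U}_c}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\step}[1]{\par\smallskip\noindent\emph{#1} -- }
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{Rectifying the input matrix of incrementally stable piecewise-affine systems}
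\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how the input matrix of an incrementally stable piecewise-affine (PWA) system can depend on the region. Consider a system on $\R^n$ that has no Zeno behavior and is incrementally asymptotically stable, uniformly over all constant inputs. We prove that its input matrix becomes constant after a global PWA change of coordinates with finitely many pieces. Conversely, every input matrix that can be made constant in this way belongs to such a system. Under incremental exponential stability the conclusion also holds for Filippov solutions, with sliding and Zeno behavior allowed. An example shows that it can fail for Filippov solutions when stability is only asymptotic.

We then show that the number of pieces has no computable bound, and that the same is true of the number of cells of a piecewise-quadratic incremental Lyapunov function. Indeed, for Carath\'eodory solutions, incremental stability is undecidable for discontinuous systems with five states, one input and all state matrices equal to $-I$.
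\end{abstract}

\section{Introduction}

A system is incrementally asymptotically stable when any two trajectories driven by the same input approach each other, with an estimate that does not depend on that input~\cite{Angeli}. For piecewise-affine (PWA) systems, most of the work on this property and on the incremental $\mathcal L_2$-gain concerns sufficient conditions. Quadratic functions are used in~\cite{Romanchuk,Pavlov}, and matrix measures and saltation matrices in~\cite{Fiore,BurdenCoogan}. Waitman, Massioni, Bako, Scorletti and Fromion~\cite{Waitman} adapted the piecewise-quadratic functions of~\cite{Johansson} to pairs of trajectories, and piecewise-polynomial functions followed in~\cite{Waitman2019}.

The framework of~\cite{Waitman} admits discontinuous dynamics, and each region has its own input matrix $B_i$. The authors observe that their inequalities cannot accommodate a region-dependent feedthrough matrix \cite[Remark~3.9]{Waitman}. For the matrices $B_i$ they obtain instead an equality constraint, $\overline P_{ij}\col(B_i,B_j,0)=0$, on the matrices of the incremental Lyapunov function \cite[Theorem~3.5]{Waitman}. This suggests a question about the systems themselves: \emph{which region-dependent input matrices are compatible with incremental stability?}

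There is an easy way to produce such matrices. One takes an incrementally stable system with a constant input matrix and applies a PWA change of coordinates. Our main result, Theorem~\ref{th:main}, is that there is no other way, provided the state space is $\R^n$, inputs are unconstrained, and either Zeno behavior is excluded or stability is exponential. No Lyapunov function, transversality or controllability is assumed. The statement has no counterpart for general smooth systems. If the matrices $J_k\ne0$ are skew-symmetric, then $\dot x=-x+\sum_k u_kJ_kx$ is incrementally exponentially stable, yet its input fields vanish at the origin and need not commute.

The second aim of this paper is to measure the complexity of the change of coordinates. We show that its number of pieces is not bounded by any computable function of the data, even for $\dot x=-x+b_iu$ on a conic partition of $\R^5$. Within this class, incremental exponential stability of the Carath\'eodory solutions can always be proved by a piecewise-quadratic function on a refined partition, but no algorithm can bound the refinement needed.

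The closest rectification result we know is the flow-box theorem of Burden, Sastry, Koditschek and Revzen~\cite{Burden}. It is local, treats one vector field, and assumes that this field is transverse to all switching surfaces. Theorem~\ref{th:main} is global, treats all input fields at once, and derives the required regularity from stability. A different rigidity result is due to Sharifnassab, Tsitsiklis and Golestani~\cite{Sharifnassab}: piecewise-constant systems that are nonexpansive in the Euclidean norm are subgradient flows. In smooth contraction analysis, the related condition is that the input fields be Killing fields of the metric~\cite{Manchester}. Undecidability of stability properties is known for discrete-time saturated and PWA systems~\cite{Blondel}, for hybrid systems with piecewise-constant derivatives~\cite{Prabhakar}, and for uniform stability of switched linear systems in dimension $94$~\cite{Shevchenko}. Those results concern an equilibrium. In our examples the unforced system is $\dot x=-x$.

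Several tools are borrowed. Large inputs of short duration isolate the input fields, as in impulsive control~\cite{Bressan}. The change of coordinates is a wave operator, a device used for smooth vector fields by Nelson~\cite{Nelson}. The undecidability proof combines the idea of a plug~\cite{Wilson,Kuperberg}, Moore's planar coding of Turing machines~\cite{Moore}, and the use of immortality problems as in~\cite{Blondel}. The main new ingredient is a uniform bound on the number of switchings of a piecewise-constant flow (Proposition~\ref{prop:tame}).

Section~\ref{se:prel} fixes the setting. Section~\ref{se:main} proves the rectification theorem and its consequences, and Section~\ref{se:ex} shows their limits on three examples. Section~\ref{se:undec} is devoted to undecidability.

\subsection*{Notation}
We write $\norm{\cdot}$ for the Euclidean norm, $\norm{\cdot}_\infty$ for the maximum norm, $e_j$ for the standard basis vectors, $\co$ for the convex hull and $\col$ for vertical concatenation. For $c\ge0$, $\sat_c(t)=\max(-c,\min(c,t))$, applied componentwise to vectors. The classes $\mathcal K$ and $\mathcal{KL}$ are the usual ones. The set of locally square integrable inputs on $\R_+=[0,\infty)$ is $\Le$, and the set of all constant inputs is $\Uc$.

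A \emph{partition} of a convex polyhedron is a cover by finitely many closed convex polyhedra with nonempty, pairwise disjoint interiors. A map is \emph{PWA} if it is continuous and is affine on each piece of a partition. A map is \emph{finitely affine} if at each point it agrees with one of finitely many fixed affine maps. On a convex polyhedron with nonempty interior, continuous finitely affine maps are PWA and globally Lipschitz, and the inverse of a PWA bijection is PWA; see~\cite[Chapter~2]{Scholtes}.

\section{Incremental stability and changes of coordinates}
\label{se:prel}

\subsection{Preliminaries}

Let $\{X_i\}$ be a partition of $\R^n$. We study the system
\begin{equation}
\label{eq:sys}
\dot x=f_i(x,u):=A_ix+a_i+B_iu\quad\text{for }x\in X_i,\qquad u\in\R^p,
\end{equation}
and write $B(x)=B_i$ in the interior of $X_i$. Let $F(x,u)=\{f_i(x,u)\mid x\in X_i\}$. A locally absolutely continuous curve $x:\R_+\to\R^n$ is a \emph{Carath\'eodory solution} if $\dot x\in F(x,u)$ almost everywhere. It is a \emph{Filippov solution} if $\dot x\in\co F(x,u)$ almost everywhere. Solutions are Carath\'eodory solutions unless stated otherwise. The next definition follows \cite[Definition~2.9]{Waitman} and applies to either notion.

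\begin{definition}[Incremental stability]
System~\eqref{eq:sys} is \emph{incrementally asymptotically stable} with respect to a class of inputs $\mathcal U$ if solutions exist for every initial state and every $u\in\mathcal U$, and there is $\beta\in\mathcal{KL}$ such that
\begin{equation}
\label{eq:KL}
\norm{x(t)-\tilde x(t)}\le\beta(\norm{x(0)-\tilde x(0)},t),\qquad t\ge0,
\end{equation}
for every $u\in\mathcal U$ and all solutions $x,\tilde x$ with input $u$. It is \emph{incrementally exponentially stable} if one can take $\beta(r,t)=de^{-\mu t}r$ with $d,\mu>0$.
\end{definition}

Inequality~\eqref{eq:KL} makes the solution unique, and we then denote it by $\phi(t,x_0,u)$. Zeno behavior is excluded in \cite[Assumption~2.2]{Waitman}. We only use the following weak form of this hypothesis, and only where we say so.

\begin{assumption}
\label{ass:zeno}
For every $x_0$ and every constant $u$ there are $i$ and $\varepsilon>0$ such that the solution of $\dot x=f_i(x,u)$, $x(0)=x_0$, stays in $X_i$ on $[0,\varepsilon]$.
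\end{assumption}

We shall often differentiate along curves that may run inside a switching surface.

\begin{lemma}
\label{lem:chain}
Let $\Phi$ be continuous and equal to a smooth map $\Phi_k$ on each piece $Y_k$ of a partition. If $x$ is absolutely continuous on a compact interval, then so is $\Phi\circ x$. Moreover, for almost every $t$, $\frac{d}{dt}\Phi(x(t))=D\Phi_k(x(t))\dot x(t)$ for all $k$ such that $x(t)\in Y_k$.
\end{lemma}

\begin{proof}
The map $\Phi$ is locally Lipschitz. The absolutely continuous function $\Phi\circ x-\Phi_k\circ x$ has zero derivative almost everywhere on the set where it vanishes.
\end{proof}

\subsection{Rectifications and piecewise-quadratic certificates}

\begin{definition}[Rectification]
A \emph{rectification} of $B(\cdot)$ is a PWA bijection $\Phi:\R^n\to\R^n$ such that $D\Phi(x)B(x)$ is almost everywhere equal to a constant matrix $\hat B$.
\end{definition}

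Let $\Phi(x)=T_kx+c_k$ on $Y_k$. After refining the partition, each $Y_k$ lies in one region $X_{i(k)}$, and $T_kB_{i(k)}=\hat B$. By Lemma~\ref{lem:chain}, applied to $\Phi$ and $\Phi^{-1}$, the substitution $\xi=\Phi(x)$ is a bijection between the Carath\'eodory solutions of~\eqref{eq:sys} and those of
\begin{equation}
\label{eq:normal}
\dot\xi=\hat f_k(\xi)+\hat Bu\quad\text{for }\xi\in\Phi(Y_k),\qquad
\hat f_k(\xi)=T_k\big(A_{i(k)}T_k^{-1}(\xi-c_k)+a_{i(k)}\big).
\end{equation}
Both stability properties are preserved, because $\Phi$ and $\Phi^{-1}$ are Lipschitz.

\begin{definition}[Certificate]
\label{def:cert}
A \emph{piecewise-quadratic certificate with $m$ cells} consists of a partition $Y_1,\dots,Y_m$ with $Y_k\subseteq X_{i(k)}$, a continuous function $V$ equal to a polynomial $V_{kl}$ of degree at most two on each $Y_k\times Y_l$, and constants $\sigma_1,\sigma_2,\sigma_3>0$, such that
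\begin{gather*}
\sigma_1\norm{x-\tilde x}^2\le V(x,\tilde x)\le\sigma_2\norm{x-\tilde x}^2,\\
DV_{kl}(x,\tilde x)\col\big(f_{i(k)}(x,u),f_{i(l)}(\tilde x,u)\big)\le-\sigma_3\norm{x-\tilde x}^2
\end{gather*}
for all $k,l$, all $(x,\tilde x)\in Y_k\times Y_l$ and all $u\in\R^p$.
\end{definition}

These are the inequalities that \cite[Theorem~3.5]{Waitman} enforces through the $\mathcal S$-procedure. By Lemma~\ref{lem:chain} they give $\dot V\le-(\sigma_3/\sigma_2)V$. A certificate therefore proves incremental exponential stability whenever solutions exist.

\section{Rectification of the input matrix}
\label{se:main}

\begin{theorem}
\label{th:main}
Consider~\eqref{eq:sys} with either Carath\'eodory or Filippov solutions. Suppose that
\begin{enumerate}[(a)]
\item it satisfies Assumption~\ref{ass:zeno} and is incrementally asymptotically stable with respect to $\Uc$, or
\item it is incrementally exponentially stable with respect to $\Uc$.
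\end{enumerate}
Then $B(\cdot)$ has a rectification $\Phi$, and $\beta(\cdot,0)$ is a modulus of continuity for $\Phi$ and $\Phi^{-1}$. If the $X_i$ are cones, $\Phi$ can be taken positively homogeneous.

Conversely, every piecewise-constant $B(\cdot)$ that has a rectification is the input matrix of a PWA system, on a finer partition, which satisfies Assumption~\ref{ass:zeno} and whose Carath\'eodory solutions are incrementally exponentially stable with respect to $\Le$.
\end{theorem}

We first study a single piecewise-constant vector field, which will later be $B(x)v$.

\subsection{Flows of piecewise-constant fields}

Let $\HH$ be a finite set of affine hyperplanes in $\R^n$. The connected components of the complement of their union are the \emph{chambers}. A \emph{wall point} lies on exactly one hyperplane. Let $Z$ be the set of points lying on at least two, and let $L$ be the space of vectors parallel to all of them. A \emph{field} $b$ on $\HH$ takes a constant value $b_C\in\R^n$ on each chamber $C$.

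\begin{definition}
A \emph{pair} for $b$ consists of two semiflows $\psi^+,\psi^-$ on $\R^n$ such that, for some $\alpha\in\mathcal K$ and $M>0$,
\begin{gather}
\norm{\psi^\pm_s(x)-\psi^\pm_{s'}(x')}\le\alpha(\norm{x-x'})+M|s-s'|\quad\text{for all }x,x'\text{ and }s,s'\ge0,\label{eq:P1}\\
\psi^\pm_s(x)=x\pm sb_C\quad\text{whenever }x\pm[0,s]b_C\subseteq C.\label{eq:P2}
\end{gather}
The pair is \emph{Lipschitz} if one can take $\alpha(r)=dr$.
\end{definition}

By the semigroup property, it suffices to check~\eqref{eq:P2} for small $s$ at each $x$. In particular, a pair remains a pair when hyperplanes are added. Formula~\eqref{eq:P2} also holds for segments in the closure $\overline C$. To see this, apply it to $(1-\varepsilon)x+\varepsilon c$ and $(1-\varepsilon)s$, with $c\in C$, and let $\varepsilon\to0$.

\begin{lemma}
\label{lem:wall}
Let $b$ have a pair. Let $z$ be a wall point with normal $\nu$, and let $b_1$ and $b_2$ be the values of $b$ near $z$ on the sides $\nu^T(x-z)<0$ and $\nu^T(x-z)>0$. Then
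\begin{equation}
\label{eq:wall}
(\nu^Tb_1)(\nu^Tb_2)>0,\qquad\text{or}\qquad b_1=b_2\ \text{ and }\ \nu^Tb_1=0 .
\end{equation}
Any field that satisfies~\eqref{eq:wall} at all wall points and takes a value in $L$ is constant.
\end{lemma}

\begin{proof}
If $\nu^Tb_1\le0\le\nu^Tb_2$, then~\eqref{eq:P2} for closed chambers gives $z+sb_1=\psi^+_s(z)=z+sb_2$ for small $s$. Hence $b_1=b_2$ and $\nu^Tb_1=0$. If $\nu^Tb_2\le0\le\nu^Tb_1$, use $\psi^-$. For the last statement, \eqref{eq:wall} propagates a value in $L$ across every wall, and any two chambers are joined by a sequence of walls.
\end{proof}

A \emph{path} of $b$ is a continuous curve on a compact interval that avoids $Z$, meets the hyperplanes at finitely many instants, called \emph{hits}, and has velocity $b$ at all other instants. The field is \emph{tame} if its paths have a bounded number of hits.

Suppose that $b$ has a pair. By~\eqref{eq:P2}, every path $\gamma$ satisfies
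\begin{equation}
\label{eq:path}
\gamma(s\pm t)=\psi_t^\pm(\gamma(s))
\end{equation}
for all $t\ge0$ such that both sides are defined. Conversely, a compact arc of a $\psi^+$-orbit that starts in a chamber and avoids $Z$ is a path. Indeed, a path staying near a given wall point has at most one hit, so hits cannot accumulate outside $Z$. Moreover, by~\eqref{eq:wall}, a path arriving at a wall point continues into the next chamber.

\begin{lemma}
\label{lem:lip}
Let $b$ have a Lipschitz pair.
\begin{enumerate}[(i)]
\item This pair is the only pair for $b$, and $\psi_{\pm s}:=\psi^\pm_s$, $s\ge0$, defines a flow.
\item Suppose that all hyperplanes contain $0$. Then $\psi_{\lambda s}(\lambda x)=\lambda\psi_s(x)$ for $\lambda>0$, so that $\psi_s^\pm(0)=sz_\pm$ for some vectors $z_\pm$. If $z_+$ or $z_-$ lies in $L$, then all values of $b$ lie in $L$.
\end{enumerate}
\end{lemma}

\begin{proof}
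\step{(i)}
Let $x$ lie in a chamber, and suppose that its $\psi^+$-orbit first meets $Z$ at time $s$. By~\eqref{eq:path} and continuity, $x=\psi^-_s(\psi^+_s(x))$. Thus $x$ lies in the image of $\R_+\times Z$ under the Lipschitz map $\psi^-$. This image is a null set, since $\dim Z\le n-2$. Hence, for almost every $x$, all compact arcs of the forward orbit are paths. By~\eqref{eq:path} and continuity, $\psi^+$ is the same for every pair and $\psi^-_s\circ\psi^+_s$ is the identity. The same holds with the signs exchanged.

\step{(ii)}
Uniqueness gives the scaling identity, and also $\psi_s(x+l)=\psi_s(x)+l$ for $l\in L$. Let $|x|$ be the distance from $x$ to $L$. This seminorm satisfies $|\psi_s(x)-\psi_s(x')|\le d|x-x'|$ for all real $s$.

If $z_+\in L$, then $\psi_{-s}(0)=\psi_{-s}(sz_+)-sz_+=-sz_+$ for $s\ge0$. The case $z_-\in L$ is symmetric. In both cases $|\psi_t(0)|=0$, and so $|\psi_t(x)|\le d|x|$ for all real $t$. For $\lambda>1$ we obtain
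\[
|\psi_{\lambda t}(x)-\psi_t(x)|\le|\psi_{\lambda t}(x)-\psi_{\lambda t}(\lambda x)|+|\lambda\psi_t(x)-\psi_t(x)|\le2d(\lambda-1)|x| .
\]
Take $t=s/(\lambda-1)$ and apply $\psi_{-t}$. This gives $|\psi_s(x)-x|\le2d^2(\lambda-1)|x|$. Letting $\lambda\to1$ shows that $\psi_s(x)-x\in L$, and~\eqref{eq:P2} gives the claim.
\end{proof}

\subsection{A uniform bound on the number of switchings}

A field has the \emph{ray property} if, for every point $z$ and each sign, there are a chamber $C$ and $\varepsilon>0$ with $z\pm[0,\varepsilon]b_C\subseteq\overline C$. A field is \emph{admissible} if it has a Lipschitz pair, or if it has a pair and the ray property.

\begin{proposition}
\label{prop:tame}
Every admissible field is tame. Its pair forms a flow $\psi$, and $(s,x)\mapsto\psi_s(x)$ is PWA on $\R\times\R^n$. In particular, the pair is Lipschitz.
\end{proposition}

\begin{proof}
\step{Derived fields}
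The \emph{tangent field} of $b$ at a point $z$ is $b^z(x)=b(z+\varepsilon x)$, for small $\varepsilon>0$. It is a field on the hyperplanes $H-z$ with $z\in H\in\HH$. Let $O^z$ be the chamber containing $z$ of the hyperplanes of $\HH$ that miss $z$. On $O^z$ we have $b(x)=b^z(x-z)$.

The \emph{asymptotic field} in a direction $y\notin L$ is $b_{[y]}(x)=b(x+\lambda y)$, for large $\lambda$. It is a field on the hyperplanes parallel to $y$. Let $O_{[y]}$ be the chamber of the remaining hyperplanes that contains $\lambda y$ for large $\lambda$. On $O_{[y]}$ we have $b=b_{[y]}$. There are $\varepsilon_y>0$ and $\lambda_y\ge0$ such that
\begin{equation}
\label{eq:cone}
\lambda y'\in O_{[y]}\quad\text{whenever }\norm{y'-y}<2\varepsilon_y\text{ and }\lambda>\lambda_y ,
\end{equation}
and one can take $\lambda_y=0$ if all hyperplanes contain $0$. A path of $b$ inside $O^z$ or $O_{[y]}$ is, up to translation, a path of the derived field with the same hits.

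\step{Induction}
We prove that all admissible fields and all their tangent fields are tame, by induction on the number of hyperplanes. All these fields satisfy~\eqref{eq:wall}. Constant fields and fields with at most one hyperplane are tame. We may therefore assume that there are at least two hyperplanes and, by Lemma~\ref{lem:wall}, that no value of $b$ lies in $L$.

An admissible field whose hyperplanes share a point is a translate of its tangent field at that point. Two cases remain, and in each we define a length scale $\rho$.
\begin{enumerate}[(I)]
\item $b=c^z$ for an admissible field $c$. Put $\rho(x)=\operatorname{dist}(x,L)$.
\item $b$ is admissible and its hyperplanes have no common point. Put $\rho(x)=1+\operatorname{dist}(x,L)$.
\end{enumerate}

Let $y\notin L$. In case (I), $b_{[y]}=c^{z+\varepsilon y}$ for small $\varepsilon>0$. In case (II), by the Arzel\`a--Ascoli theorem, the semiflows $\psi^\pm_s(x+\lambda y)-\lambda y$ converge along a sequence $\lambda\to\infty$ to a pair for $b_{[y]}$ with the same $\alpha$. The ray property passes to $b_{[y]}$, because this field is invariant under translation by $y$ and equals $b$ on $O_{[y]}$. So $b_{[y]}$ is admissible. In both cases $b_{[y]}$ has fewer hyperplanes than $b$ and is tame by induction. In case (II), every tangent field of $b$ is tame for the same reason.

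\step{Local bound}
There are $\delta>0$ and $m$ such that every path in an open ball with center $x$ and radius $\delta\rho(x)$ has at most $m$ hits. By translation along $L$, it suffices to treat $x\in L^\perp$. Cover the unit sphere of $L^\perp$ by finitely many balls with centers $y$ and radii $\varepsilon_y$, and use~\eqref{eq:cone}. This settles case (I), and case (II) for large $\norm{x}$. In case (II), the remaining compact part of $L^\perp$ is covered by finitely many open sets $O^z$, and we decrease $\delta$ using a Lebesgue number of this cover.

\step{Escape directions}
We claim that there are $z_\pm\notin L$ with the following property. For every $\varepsilon>0$ there is $T$ such that every path with $\gamma(0)\in L^\perp$ satisfies
\begin{equation}
\label{eq:escape}
\norm{\gamma(\pm t)-tz_\pm}\le\varepsilon t\quad\text{for all }t\ge T\rho(\gamma(0))\text{ at which }\gamma(\pm t)\text{ is defined}.
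\end{equation}

Consider case (I), and let $\psi^\pm$ be the pair of $c$. Suppose first that it is Lipschitz. Then the semiflows $\lambda(\psi^\pm_{s/\lambda}(z+x/\lambda)-z)$ converge along a sequence $\lambda\to\infty$ to a Lipschitz pair for $b$. Lemma~\ref{lem:lip}(ii) provides $z_\pm\notin L$, and~\eqref{eq:path} gives $\norm{\gamma(\pm t)-tz_\pm}\le d\norm{\gamma(0)}$.

Suppose instead that $c$ has the ray property. Then $\psi^\pm_s(z)=z+sz_\pm$ on some interval $[0,s_0]$, where $\pm z_\pm$ are values of $b$ and so are not in $L$. Decrease $s_0$ until $O^z$ contains the closed ball of radius $(M+1)s_0$ about $z$. For $t\ge\norm{\gamma(0)}$, the curve $s\mapsto z+(s_0/t)\gamma(st/s_0)$, $\pm s\in[0,s_0]$, stays in this ball and is a path of $c$. By~\eqref{eq:P1} and~\eqref{eq:path},
\[
\norm{\gamma(\pm t)/t-z_\pm}\le\alpha\big(s_0\norm{\gamma(0)}/t\big)/s_0 ,
\]
which proves~\eqref{eq:escape}.

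Consider case (II). Cutting a segment into parts of length at most one gives
\begin{equation}
\label{eq:coarse}
\norm{\psi^\pm_s(x)-\psi^\pm_s(x')}\le\alpha(1)(1+\norm{x-x'}).
\end{equation}
The semiflows $\lambda^{-1}\psi^\pm_{\lambda s}(\lambda x)$ therefore satisfy~\eqref{eq:P1} with $\alpha(1)(\lambda^{-1}+r)$ in place of $\alpha(r)$. By a diagonal argument, every sequence $\lambda\to\infty$ has a subsequence along which they converge locally uniformly. The limit is a Lipschitz pair for the field $b^\infty(x)=b(\lambda x)$, $\lambda$ large, on the linear hyperplanes parallel to those of $\HH$. By Lemma~\ref{lem:lip}(i), it does not depend on the subsequence. The values of $b^\infty$ are values of $b$, so Lemma~\ref{lem:lip}(ii) gives $\psi^\pm_t(0)/t\to z_\pm\notin L$. Finally, \eqref{eq:path} and~\eqref{eq:coarse} give
\[
\norm{\gamma(\pm t)-tz_\pm}\le\alpha(1)\rho(\gamma(0))+\norm{\psi^\pm_t(0)-tz_\pm}.
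\]
Since $\rho\ge1$, this proves~\eqref{eq:escape}.

\step{Counting}
Let $\gamma$ be any path. Shift time so that $\rho(\gamma(\cdot))$ attains its minimum $\rho_0$ at $0$, and translate along $L$ so that $\gamma(0)\in L^\perp$. We have $\rho_0>0$; in case (I) this is because $L\subseteq Z$. By~\eqref{eq:cone} and~\eqref{eq:escape}, there is $T$, independent of $\gamma$, such that the two arcs $\pm t\ge T\rho_0$ lie in $O_{[z_\pm]}$. These arcs have a bounded number of hits. The rest of $\gamma$ can be cut into at most $\lceil4MT/\delta\rceil$ arcs of duration at most $\delta\rho_0/(2M)$, and each of them has at most $m$ hits. This completes the induction.

\step{Piecewise affinity}
Let $b$ be admissible. For paths that visit a given sequence of chambers, the hitting times and points are affine in the initial point $x$. So the endpoint after time $s$ is affine in $(s,x)$. Likewise, $x$ is affine in $s$ and the endpoint. By tameness only finitely many sequences occur.

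If the orbit of a point $x$ of a chamber first meets $Z$ at time $s$, passing to the limit shows that $x$ lies in one of finitely many affine images of $\R\times Z$. These are null sets. Thus, for almost every $x$, all compact arcs of the forward orbit are paths. By continuity, $\psi^+$ is finitely affine and $\psi^-_s\circ\psi^+_s$ is the identity. Exchanging the signs finishes the proof.
\end{proof}

\subsection{Construction of the change of coordinates}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $\HH$ consist of the hyperplanes spanned by the facets of the $X_i$, and let $\alpha=\beta(\cdot,0)$.

\step{Large inputs}
Fix $v\in\R^p$ and consider the semiflows $(s,x)\mapsto\phi(s/k,x,\pm kv)$, $k=1,2,\dots$ They have modulus of continuity $\alpha$ in $x$. Their speed at a point $x$ is at most $\max_i\norm{B_iv}+K(1+\norm{x})/k$, for a constant $K$. By Gronwall's lemma and the Arzel\`a--Ascoli theorem, a subsequence converges locally uniformly to semiflows satisfying~\eqref{eq:P1}. In a chamber contained in $X_i$ the rescaled equation is $x'=(A_ix+a_i)/k\pm B_iv$, so the limits satisfy~\eqref{eq:P2}. They form a pair for the field $B(x)v$.

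Under (b) this pair is Lipschitz. Under (a), fix a point $z$ and a sign. Assumption~\ref{ass:zeno} gives a region $X_i\ni z$ whose tangent cone at $z$ contains $(A_iz+a_i)/k\pm B_iv$ for infinitely many $k$. This cone is closed, so it contains $\pm B_iv$. Hence a segment $z\pm[0,\varepsilon]B_iv$ lies in $X_i$. The region $X_i$ is a finite union of closed chambers, which are convex, so a shorter initial segment lies in one of them. This is the ray property.

In both cases Proposition~\ref{prop:tame} shows that $B(x)v$ has a PWA flow $\psi^v$.

\step{Commutation}
Let $B'$ and $B''$ be the values of $B(\cdot)$ on the two sides of a wall with normal $\nu$. By Lemma~\ref{lem:wall}, $\nu^TB'v=0$ implies $B''v=B'v$. Therefore
\begin{equation}
\label{eq:rankone}
B''=(I+g\nu^T)B'\quad\text{for some }g\in\R^n .
\end{equation}
When a path of $B(x)w$ crosses from the first side to the second, differentiating the hitting time shows that the Jacobian of the flow is multiplied by
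\[
I+\frac{(B''w-B'w)\nu^T}{\nu^TB'w}=I+g\nu^T .
\]
Fix $w$ and $s\ge0$, and put $\Theta=\psi^w_s$. Almost every orbit consists of paths, so~\eqref{eq:rankone} yields $D\Theta(x)B(x)=B(\Theta(x))$ almost everywhere. Add hyperplanes so that $\Theta$ is affine on each new chamber and maps it into a chamber of $\HH$. Then $\Theta^{-1}\circ\psi^v_{\pm t}\circ\Theta$ is a Lipschitz pair for $B(x)v$. By Lemma~\ref{lem:lip}(i) it equals $\psi^v_{\pm t}$. Thus all the flows $\psi^v$ commute.

It follows that $\Psi(v,\cdot)=\psi^{e_1}_{v_1}\circ\dots\circ\psi^{e_p}_{v_p}$ is an action of $\R^p$ on $\R^n$, and that $\Psi$ is PWA on $\R^p\times\R^n$. The maps $\Psi(\pm sv,\cdot)$ form a pair for $B(x)v$, so $\Psi(sv,\cdot)=\psi^v_s$. In particular, each $\Psi(v,\cdot)$ and its inverse have modulus of continuity $\alpha$.

\step{Wave operator}
Choose finitely many hyperplanes $\eta_j^Tv+\zeta_j^Tx=\kappa_j$ such that $\Psi$ is affine on each of their chambers. Choose $w$ with $\eta_j^Tw\ne0$ whenever $\eta_j\neq0$. The hyperplanes with $\eta_j=0$ divide $\R^n$ into closed chambers $Y_k$. For $(v,x)$ in a bounded set, $x$ interior to $Y_k$ and $\lambda$ large, the point $(v+\lambda w,x)$ lies in a chamber that depends only on $k$. Hence there are $T_k$, $c_k$, $N_k$ such that
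\[
\Psi(v+\lambda w,x)=T_kx+c_k+N_k(v+\lambda w)
\]
for such $(v,x)$ and $\lambda$, and by continuity also for $x$ on the boundary of $Y_k$. If $Y_k$ and $Y_l$ meet, varying $v$ at a common point gives $N_k=N_l$. Since $\R^n$ is connected, all the $N_k$ equal one matrix $\hat B$. We may thus define
\begin{equation}
\label{eq:wave}
\Phi(x)=\lim_{\lambda\to\infty}\big(\Psi(\lambda w,x)-\lambda\hat Bw\big),
\end{equation}
and $\Phi(x)=T_kx+c_k$ on $Y_k$. Passing to the limit gives
\[
\norm{\Phi(x)-\Phi(x')}\le\alpha(\norm{x-x'}),\qquad\norm{x-x'}\le\alpha(\norm{\Phi(x)-\Phi(x')}).
\]
So $\Phi$ is continuous and injective, and its image is closed. The image is also open, by invariance of domain, and $\Phi$ is a PWA bijection. Moreover,
\[
\Phi(\Psi(v,x))=\lim_{\lambda\to\infty}\big(\Psi(v+\lambda w,x)-\lambda\hat Bw\big)=\Phi(x)+\hat Bv .
\]
Differentiating at $v=0$ gives $D\Phi(x)B(x)=\hat B$ almost everywhere. If the $X_i$ are cones, then $\Psi$ is positively homogeneous by Lemma~\ref{lem:lip}(ii), and so is $\Phi$ by~\eqref{eq:wave}.

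\step{Converse}
Given a rectification, normalized by $\Phi(0)=0$, take the drift $-T_k^{-1}\Phi(x)$ on $Y_k$. Then~\eqref{eq:normal} is $\dot\xi=-\xi+\hat Bu$, which is incrementally exponentially stable. For constant $u$ its solutions move monotonically along straight lines, so they start with an arc in a single piece $\Phi(Y_k)$. This gives Assumption~\ref{ass:zeno}.
\end{proof}

\begin{remark}
Under (a) or (b), all the $B_i$ have the same kernel, since $T_kB_{i(k)}=\hat B$. Also, on $Y_k\times Y_l$ the function $\norm{\Phi(x)-\Phi(\tilde x)}^2$ is the quadratic form in $\col(x,\tilde x,1)$ with matrix $\overline P_{kl}=E^TE$, where $E=[\,T_k\ \ {-T_l}\ \ c_k-c_l\,]$. It satisfies $\overline P_{kl}\col(B_{i(k)},B_{i(l)},0)=0$. On a suitable refinement, the equality constraint of \cite[Theorem~3.5]{Waitman} is therefore always compatible with continuity and quadratic bounds.
\end{remark}

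\subsection{Consequences for the drift}

Once the input matrix is constant, exponential stability confines the discontinuities of the drift to surfaces parallel to the input directions.

\begin{proposition}
\label{prop:drift}
Suppose that the Carath\'eodory solutions of~\eqref{eq:sys} are incrementally exponentially stable with respect to $\Uc$. Then the drift of~\eqref{eq:normal} is continuous across every facet whose normal satisfies $\nu^T\hat B\neq0$. In particular, if some $B_i$ has rank $n$, then~\eqref{eq:normal} is a continuous PWA system.
\end{proposition}

\begin{proof}
Consider the hyperplanes spanned by the facets of the sets $\Phi(Y_k)$. Let $z$ be a wall point with $\nu^T\hat B\ne0$. Let $f'$ and $f''$ be the limits of the drift at $z$ from the negative and positive sides. Put $b_1=f'+\hat Bu$ and $b_2=f''+\hat Bu$.

If $\nu^Tf'>\nu^Tf''$, choose a constant $u$ with $\nu^Tb_1>0>\nu^Tb_2$. Along a solution from $z$, the function $h=\nu^T(\xi-z)$ initially satisfies $h\dot h\le0$ and $\dot h\ne0$ almost everywhere. The first condition forces $h\equiv0$, contradicting the second.

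Hence $\nu^Tf'\le\nu^Tf''$, and we can choose $u$ with $\nu^Tb_1\le0\le\nu^Tb_2$. Let $\hat\phi$ be the solution map of~\eqref{eq:normal}. The maps $\lambda(\hat\phi(s/\lambda,z+x/\lambda,u)-z)$ are uniformly Lipschitz in $x$ and have locally bounded speed. Along a sequence $\lambda\to\infty$ they converge to a continuous map. This map equals $x+sb_1$ for $\nu^Tx<0$ and $x+sb_2$ for $\nu^Tx>0$. Thus $b_1=b_2$ and $f'=f''$.

If $\hat B$ has rank $n$, this applies to every wall. The chambers around any point are joined through walls whose closures contain that point, so the drift is continuous everywhere.
\end{proof}

Now suppose that the nonlinearity lies entirely in the input matrix:
\begin{equation}
\label{eq:conic}
\dot x=-x+B_iu\quad\text{for }x\in X_i,\qquad\text{the }X_i\text{ being cones}.
\end{equation}
For this class, the incrementally stable systems are linear systems written in other coordinates.

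\begin{corollary}
\label{cor:conic}
Suppose that~\eqref{eq:conic} has Carath\'eodory solutions for all initial states and all inputs in $\Le$. The following are equivalent:
\begin{enumerate}[(i)]
\item it is incrementally exponentially stable with respect to $\Le$;
\item it satisfies Assumption~\ref{ass:zeno} and is incrementally asymptotically stable with respect to $\Uc$;
\item $B(\cdot)$ has a positively homogeneous rectification;
\item it has a piecewise-quadratic certificate.
\end{enumerate}
\end{corollary}

\begin{proof}
Each of (i) and (ii) implies (iii) by Theorem~\ref{th:main}. Under (iii) all $c_k$ vanish, so~\eqref{eq:normal} is $\dot\xi=-\xi+\hat Bu$. This gives (ii), as in the converse part of Theorem~\ref{th:main}. It also gives (iv), with $V=\norm{\Phi(x)-\Phi(\tilde x)}^2$ and $\dot V=-2V$. That (iv) implies (i) was noted after Definition~\ref{def:cert}.
\end{proof}

\section{Examples}
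\label{se:ex}

Example~\ref{ex:pyramids} shows that the number of pieces of a rectification is not bounded in terms of the dimension and the number of regions. Example~\ref{ex:slab} shows that Assumption~\ref{ass:zeno} cannot be dropped from Theorem~\ref{th:main}(a). Example~\ref{ex:drift} shows that the rank condition in Proposition~\ref{prop:drift} cannot be dropped.

For $w\in\R^2$ let $r=\norm{w}_\infty$. Let $\tau(w)$ be the counterclockwise unit tangent to the square $\norm{\cdot}_\infty=r$; it is constant on each of four sectors. Let $R_s$ move $w$ by arc length $s$ along its square, with $R_s0=0$. Then $(s,w)\mapsto R_sw$ is continuous and positively homogeneous, and it is finitely affine on each set $\{|s|\le Kr\}$.

\begin{example}
\label{ex:pyramids}
Let $x=(w,z)\in\R^2\times\R$ and let $\omega$ be a positive integer. Consider $\dot x=-x+b(x)u$ with
\[
b(x)=(\omega\tau(w),1)\ \text{ if }|z|<r,\qquad b(x)=(0,1)\ \text{ if }|z|>r .
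\]
The regions are the six cones over the faces of a cube. The map $\Phi(w,z)=(R_{-\omega\sat_r(z)}w,z)$ is a positively homogeneous rectification with $\hat B=e_3$, so the system is incrementally exponentially stable.

The integral curve of $b$ through $((1,0),-1)$ passes $\omega$ corners of the square, and so has more than $\omega$ straight parts. Any rectification maps this curve onto a straight line, which meets the convex image of each piece in an interval. Every rectification therefore has more than $\omega$ pieces.
\end{example}

\begin{example}
\label{ex:slab}
Consider the Filippov solutions of
\[
\dot z=-z+u,\qquad\dot w=-w+\kappa\,\tau(w),\qquad
\kappa=\begin{cases}u&|z|\le1,\\ \sign z&|z|\ge1.\end{cases}
\]
They exist for all inputs in $\Le$. At almost every time with $|z|=1$ we have $u=z$, and the two values of $\kappa$ agree. So $\kappa=\sigma+\dot\sigma$ almost everywhere, where $\sigma=\sat_1(z)$.

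Put $s=e^t\sigma$ and $\hat w=e^tw$. Then $d\hat w/dt\in\dot s\co\tau(\hat w)$. Away from the origin, both values of $\tau$ cross a diagonal in the same direction, so $\dot s=0$ at almost every time spent there. By Lemma~\ref{lem:chain}, $\norm{\hat w}_\infty$ is constant, and then so is $R_{-s}\hat w$. In other words, $\xi=\Phi(w,z):=(R_{-\sat_1(z)}w,z)$ satisfies $\dot\xi=-\xi+e_3u$.

The homeomorphisms $\Phi$ and $\Phi^{-1}$ are uniformly continuous, because $R_sw$ is continuous and is finitely affine for $|s|\le1\le r$. If $\alpha\in\mathcal K$ is a common modulus of continuity, then~\eqref{eq:KL} holds with $\beta(\cdot,t)=\alpha(e^{-t}\alpha(\cdot))$. The system is thus incrementally asymptotically stable with respect to $\Le$.

However, an integral curve of the input field at radius $r$ passes at least $\lfloor1/r\rfloor$ corners. Letting $r\to0$, the argument of Example~\ref{ex:pyramids} shows that there is no rectification.
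\end{example}

\begin{example}
\label{ex:drift}
Consider $\dot x_1=-x_1+\kappa x_2$, $\dot x_2=-x_2+u$, with $\kappa=1/2$ in the first quadrant and $\kappa=1$ in the other three. Filippov solutions exist. They are Carath\'eodory solutions, since $x_1=\dot x_1=0$ forces $x_2=0$. The term $\kappa x_2$ is nonincreasing in $x_1$ and $1$-Lipschitz in $x_2$. The difference $\Delta$ of two solutions therefore satisfies $\frac{d}{dt}|\Delta_1|\le-|\Delta_1|+|\Delta_2|$ and $\dot\Delta_2=-\Delta_2$, and the system is incrementally exponentially stable.

Choose the input so that $\int e^tx_2\,dt$ increases by $2$ and then decreases by $3/2$. Such a cycle acts on $e^tx_1\in(-2,0)$ by $a\mapsto(a-1)/2$. Any number $k$ of cycles fits in unit time. For two solutions with $x_1(0)$ in this interval and the same $x_2(0)$, we get $\norm{\Delta(1)}=e^{-1}2^{-k}\norm{\Delta(0)}$.

For a continuous PWA system, Gronwall's lemma bounds $\norm{\Delta(1)}/\norm{\Delta(0)}$ below by a positive constant independent of the input. So no PWA change of coordinates makes this system continuous.
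\end{example}

\section{Complexity of rectifications and certificates}
\label{se:undec}

\subsection{Intermediary results}

A configuration of a Turing machine consists of a state and a two-sided infinite tape, seen from the head. A deterministic machine is \emph{reversible} if its partial successor map on configurations is injective. It is \emph{immortal} if there is a configuration from which it never halts, and \emph{mortal} otherwise. Kari and Ollinger~\cite{Kari} proved that it is undecidable whether a given reversible Turing machine is immortal. The next lemma, proved in the appendix, transfers this problem to the plane.

\begin{lemma}
\label{lem:plane}
From a reversible Turing machine one can compute a nonempty finite union $Q\subset\R^2$ of compact rational boxes and a rational PWA map $(\theta,y)\mapsto H_\theta(y)$ on $[0,8]\times\R^2$ with the following properties. Each $H_\theta$ is a bijection of $\R^2$, and $H_0$ is the identity. The machine is immortal if and only if $h=H_8$ has a forward orbit contained in $Q$.
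\end{lemma}

\subsection{Undecidability of incremental stability}

\begin{theorem}
\label{th:undec}
From a reversible Turing machine one can compute a system $\dot x=-x+b_iu$ of the form~\eqref{eq:conic}, with $n=5$, $p=1$ and rational data, that has the following properties.
\begin{enumerate}[(i)]
\item It satisfies Assumption~\ref{ass:zeno} and has a unique Carath\'eodory solution for each initial state and each input in $\Le$. From each initial state, its incremental $\mathcal L_2$-gain from $u$ to $x$ is at most $M=\max_i\norm{b_i}$.
\item If the machine is mortal, the system is incrementally exponentially stable with respect to $\Le$.
\item If the machine is immortal, the system is not incrementally asymptotically stable with respect to $\Uc$, and its input field has no rectification.
\end{enumerate}
Both stability properties are therefore undecidable for Carath\'eodory solutions of such systems.
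\end{theorem}

\begin{proof}
Write $x=(w,y,z)\in\R^2\times\R^2\times\R$ and $r=\norm{w}_\infty$. On the cylinder $\mathcal S=\{r=1\}$, describe $w$ by its arc length $\theta\in\R/8\mathbb Z$, measured from a corner.

\step{A flow on the cylinder}
Take $Q$ and $H$ from Lemma~\ref{lem:plane}. Let $d_Q(y)$ be the distance from $y$ to $Q$ in the maximum norm. For $\theta\in[0,8]$ put
\[
q(y,z)=\max\big(0,\,4-|z|/4-d_Q(y)\big),\qquad
G_\theta(y,z)=\big(H_\theta(y),\ z+\theta-2\min(\theta,q(y,z))\big).
\]
The last component has slope at least $1/2$ in $z$. Hence $\Gamma(\theta,y,z)=(\theta,G_\theta(y,z))$ is a PWA bijection of $[0,8]\times\R^3$. Concatenating the curves $\theta\mapsto\Gamma(\theta,y,z)$ defines a continuous flow $\chi$ on $\mathcal S$, which is finitely affine in $(s,x)$ for bounded times $s$. Its return map to $\theta=0$ is
\begin{equation}
\label{eq:return}
G_8(y,z)=\big(h(y),\ z+\min(8,\,|z|/2+2d_Q(y))\big).
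\end{equation}
The velocity of $\chi$ is constant on the image of each piece of $\Gamma$, and $\dot z=1$ for $|z|>20$. The components $(\theta,y)$ follow a flow $\chi^0$ of their own.

Define a flow $\psi$ on $\mathcal S$ by following $\chi$ in the band $|z|\le21$ and the constant velocity $e_5$ outside it. For $|s|\le1/2$, we have $\psi_s=\chi_s$ where $|z|\le20.5$, and
\[
\psi_s(\theta,y,z)=\big(\chi^0_{\sat_{21}(z+s)-\sat_{21}(z)}(\theta,y),\ z+s\big)\quad\text{where }|z|\ge20.5 .
\]
So $\psi$ is also continuous, and finitely affine for bounded times.

\step{The system}
Cut the images of the pieces of $\Gamma$ at the corners of the square and intersect them with the band. Keep the resulting sets that have nonempty interior in $\mathcal S$. Add the eight sets on which $w$ lies in one side of the square and $\pm z\ge21$. Let the $X_i$ be the closed cones generated by these polyhedra, and let $b_i$ be the corresponding velocities of $\psi$. These data are rational and computable. Each $b_i$ either equals $e_5$ or has $w$-component $\tau(w)\ne0$.

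Extend $\psi$ to $r>0$ by $\psi_{\lambda s}(\lambda x)=\lambda\psi_s(x)$, and put $\psi_s(x)=x+se_5$ for $r=0$. On each bounded time interval, an orbit consists of finitely many segments, each lying in some $X_i$ and traversed with velocity $b_i$.

\step{Well-posedness and gain}
By Lemma~\ref{lem:chain}, the curve
\begin{equation}
\label{eq:sol}
x(t)=e^{-t}\psi_{s(t)}(x_0),\qquad s(t)=\int_0^te^{t'}u(t')\,dt',
\end{equation}
is a solution. For constant $u$ the function $s$ is monotone, which gives Assumption~\ref{ass:zeno}.

For any solution, $\hat x=e^tx$ satisfies $d\hat x/dt=b_i\dot s$ with $\hat x\in X_i$, so $r$ is constant along $\hat x$. If this constant is zero, then $d\hat x/dt=e_5\dot s$. Suppose it is positive. The map $(s,\hat x)\mapsto\psi_{-s}(\hat x)$ is locally PWA for $r>0$, and it is constant in the direction $(1,b_i)$ on $\R\times X_i$. By Lemma~\ref{lem:chain}, $\psi_{-s(t)}(\hat x(t))$ is constant. In both cases the solution is~\eqref{eq:sol}.

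For two inputs and one initial state, \eqref{eq:sol} gives $\norm{x-\tilde x}\le Me^{-t}|s-\tilde s|$. The function $e^{-t}(s-\tilde s)$ is the convolution of $u-\tilde u$ with $e^{-t}$, an operation of $\mathcal L_2$-gain one. This proves (i).

\step{Mortal machines}
The nested compact sets $\{y\mid h^j(y)\in Q\text{ for }0\le j<m\}$ have empty intersection, so one of them is empty. For this $m$, the continuous function $\max_{0\le j<m}d_Q(h^j(y))$ is positive and tends to infinity with $\norm y$. It has a minimum $\varepsilon>0$. By~\eqref{eq:return}, an orbit in the band gains at least $\min(8,2\varepsilon)$ in height over any $m$ consecutive full turns. Hence there is $S$ such that every orbit in $\mathcal S$ enters the band at $z=-21$ and leaves it for good at $z=21$ within time $S$.

Define $\Phi(x)=\lim_{s\to\infty}(\psi_s(x)-se_5)$. This map is positively homogeneous, preserves $r$, is the identity for $r=0$, and satisfies $\Phi(\psi_s(x))=\Phi(x)+se_5$. It is a bijection of $\mathcal S$, since it fixes the points with $z=21$ and each orbit contains exactly one such point. On $\mathcal S$,
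\[
\Phi(x)=\psi_S(x+\ell e_5)-(S+\ell)e_5,\qquad\ell=\max(0,-21-z).
\]
Thus $\Phi$ is continuous and finitely affine on $\mathcal S$, where it moves points by at most $(M+1)S$. By homogeneity, and because $r$ is piecewise linear, $\Phi$ is finitely affine on $\R^5$. It also satisfies $\norm{\Phi(x)-x}\le(M+1)Sr$, which gives continuity at $r=0$. So $\Phi$ is a positively homogeneous rectification, and Corollary~\ref{cor:conic} gives (ii).

\step{Immortal machines}
Let $h^j(y)\in Q$ for all $j\ge0$, and let $x_0\in\mathcal S$ have coordinates $(\theta,y,z)=(0,y,0)$. By~\eqref{eq:return}, its forward orbit returns to $z=0$ after each turn, and in between $|z|\le4$. This orbit is bounded and nonconstant, so no PWA bijection turns it into a motion with constant velocity. Hence there is no rectification.

By~\eqref{eq:sol}, the solutions from $x_0$ and from $0$ with constant input $u>0$ differ at time $1$ by $e^{-1}(\psi_s(x_0)-se_5)$, where $s=(e-1)u$. This is unbounded in $u$, so~\eqref{eq:KL} fails.
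\end{proof}

\begin{corollary}
\label{cor:nobound}
Consider the systems~\eqref{eq:conic} with $n=5$, $p=1$ and rational data whose Carath\'eodory solutions are incrementally exponentially stable with respect to $\Le$. Each has a rectification and a piecewise-quadratic certificate. No computable function of the data bounds the least number of pieces of a rectification, or the least number of cells of a certificate.
\end{corollary}

\begin{proof}
Existence is given by Corollary~\ref{cor:conic}. In a partition of $\R^n$ with $m$ pieces, any two pieces are separated by a hyperplane, and each piece is the intersection of the corresponding $m-1$ half-spaces. The existence of a rectification with at most $m$ pieces is therefore a first-order sentence over the reals. So is the existence of a certificate with at most $m$ cells. Both sentences are decidable~\cite{Tarski}.

For the systems of Theorem~\ref{th:undec}, either object exists if and only if the machine is mortal. A computable bound would thus decide immortality.
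\end{proof}

\section{Concluding remarks}

With unconstrained inputs, and under either hypothesis of Theorem~\ref{th:main}, the region dependence of the input matrix of an incrementally stable PWA system comes from the choice of coordinates. Discontinuities of the drift can be intrinsic. The rectifying coordinates may need many surfaces that are not switching surfaces of the system, and their number has no computable bound. Theorem~\ref{th:undec} also shows that a finite incremental $\mathcal L_2$-gain alone does not imply that a rectification exists.

Our proofs leave several cases open. They use arbitrarily large inputs and say nothing about a bounded input set. Example~\ref{ex:slab} concerns Filippov solutions, and we do not know whether Assumption~\ref{ass:zeno} can be dropped for Carath\'eodory solutions. Finally, Theorem~\ref{th:undec} does not cover dimensions below five or Filippov solutions.

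\appendix
\section{Appendix: proof of Lemma~\ref{lem:plane}}

If the machine has no instruction, we replace it by a mortal reversible machine that has one.

\step{Coding}
Identify the states with positive integers, and the tape symbols with the odd digits $1,3,\dots,N-2$ in an odd base $N$. Write a configuration as $(\sigma,\mathsf L,\mathsf R)$, where $\mathsf L$ and $\mathsf R$ are the two halves of the tape read outwards from the head, and $\mathsf R$ starts with the scanned symbol. Let $a=(\sigma,c,c')$ consist of a state and two symbols. Either all configurations $(\sigma,c\mathsf L,c'\mathsf R)$ halt, or there are a state $\sigma_a$ and finite words $U_a,V_a$ such that their successors are $(\sigma_a,U_a\mathsf L,V_a\mathsf R)$. From now on $a$ ranges over the triples of the second kind.

Let $g_c(t)=(c+t)/N$, and let $g_U=g_{c_1}\circ\dots\circ g_{c_k}$ for a word $U=c_1\cdots c_k$. The intervals $g_c([0,1])$ are pairwise disjoint. To the set of configurations $(\sigma,U\cdots,V\cdots)$ associate the box
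\[
[\sigma,U,V]=\big(2\sigma+g_U([0,1])\big)\times g_V([0,1]).
\]
Disjoint sets of this form have disjoint boxes. So the boxes $Q_a=[\sigma,c,c']$ are pairwise disjoint and, by reversibility, so are the boxes $Q_a'=[\sigma_a,U_a,V_a]$. Let $Q=\bigcup_aQ_a$. Let $P$ map each $Q_a$ onto $Q'_a$ by the affine map with positive diagonal linear part.

Reading the two halves of the tape as base-$N$ expansions turns a nonhalting computation into a forward orbit of $P$ in $Q$. For the converse, define an infinite word $W(t)$ for $t\in[0,1]$ recursively. Put $W(g_c(t))=c\,W(t)$, and put $W(t)=111\cdots$ if $t$ lies in no interval $g_c([0,1])$. Decode the point $(2\sigma+t,t')$ as $(\sigma,W(t),W(t'))$. For $y\in Q$, the decoding of $P(y)$ is the successor of the decoding of $y$. Thus the machine is immortal if and only if $P$ has a forward orbit in $Q$.

\step{Extension to an isotopy}
Consider the families of pairwise disjoint, nondegenerate, axis-parallel boxes indexed by $a$. They form an open subset of a Euclidean space. This subset is path connected: one can shrink the boxes, move their centers along paths that do not collide, and expand them again.

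Call two families \emph{close} if the boxwise positive diagonal affine map from the first to the second is $y\mapsto y+\ell(y)$, with $\ell$ being $\frac12$-Lipschitz in the maximum norm on the union $K$ of the first family. By compactness of a connecting path, there is a finite chain of rational families from $(Q_a)$ to $(Q'_a)$ in which consecutive families are close. Closeness is decidable, so such a chain can be found by exhaustive search.

For each link of the chain, extend the components of $\ell$ to $\R^2$ by McShane's formula
\[
\ell_j(y)=\min_{y'\in K}\big(\ell_j(y')+\tfrac12\norm{y-y'}_\infty\big).
\]
The extension is $\frac12$-Lipschitz. It is a computable rational PWA map, being a minimum of values of finitely many parametric linear programs. The maps $y\mapsto y+\sat_t(\ell(y))$, $t\ge0$, are PWA jointly in $(t,y)$, and they are bijective by the contraction principle. They start at the identity and agree with $y+\ell(y)$ on $K$ once $t\ge\max_K\norm{\ell}_\infty$.

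Perform these isotopies one after another and rescale time to $[0,8]$. This gives $H$ with $H_8=P$ on $Q$, as required. \qed

\end{document}
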